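# Non-Metric Multicommodity and Multilevel Facility Location at a Fixed Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the approximation guarantees of Fleischer, Li, Tian, and Zhu for non-metric uncapacitated facility location with non-negative costs. For $h$ demands we obtain their ratios $H_h$ for the multicommodity problem and $3H_h$ with service installation costs ($2H_h$ if opening is free). For $n$ clients and any fixed number $k$ of levels we obtain the ratio $kH_n$ in place of their $O(\ln^k n)$. The algorithms fix a price per demand and make one pass over the facilities, and each additional level is handled by adding two inequalities.

## 1 Introduction

In the *uncapacitated facility location problem* (UFL) there is a set $\mathcal C$ of $n$ clients and a set $\mathcal F$ of $m$ facilities. Opening a facility $f$ costs $f^0$, and linking a client $c$ to it costs $c^f$. Every client must be linked to an open facility, at minimum total cost. We do not assume the triangle inequality. The greedy set cover algorithm approximates UFL within $H_n=1+\frac12+\dots+\frac1n$ [4, 9].

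Fleischer, Li, Tian, and Zhu [5] extended the greedy method to several commodities and to several levels. In each round they search for a partial solution of nearly minimum cost per demand. That search is the hard part of their work, and it leads to two auxiliary optimization problems.

We avoid the search. We fix a price $\lambda$ per demand and ask only for a partial solution that is affordable at this price, up to a factor $\rho$, and leaves no affordable set of demands behind. This property is easy to achieve at one facility. It is preserved when facilities are processed in turn, and a new level raises $\rho$ by one.

Section 2 defines the problems, and Section 3 compares our results and proofs with earlier ones. Sections 4 and 5 contain the multicommodity and multilevel proofs. Section 6 concludes.

## 2 The Models

All costs are non-negative rationals, which we scale to integers (Section 5.4 also allows non-negative reals). A missing link has cost $\infty$. We assume that the instance is feasible and write $OPT$ for its optimal cost.

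### 2.1 Multicommodity Facility Location

In the *multicommodity facility location problem* (MCFL), each client requests some commodities and each facility offers some. A *demand* is a pair $(c,s)$ where client $c$ requests commodity $s$, and $h$ is the number of demands. The demand is served by linking $c$ to an open facility that offers $s$. A link is paid for once, however many demands use it.

In *facility location with service installation costs* (FLSC), a facility $f$ also pays $f^s$, once, if it supplies commodity $s$. We put $f^s=\infty$ if $f$ does not offer $s$.

### 2.2 Multilevel Facility Location

Now the $m$ facilities are divided into levels $\mathcal F_1,\dots,\mathcal F_k$. The demands are the clients, so $h=n$. A client $c$ is served by a path $c,f_1,\dots,f_k$ with $f_i\in\mathcal F_i$. Every facility on some path pays its opening cost once.

In the *$k$-level facility location problem* ($k$-UFL), a link is paid for once for each path that uses it. In the *$k$-level concentrator location problem* ($k$-LCLP), each used link is paid for only once. For $k=1$ both are UFL, that is, MCFL with one commodity.

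## 3 Background and New Results

### 3.1 Multicommodity Facility Location

Metric versions were studied by Ravi and Sinha [14] and by Shmoys, Swamy, and Levi [16]. For non-metric costs, Fleischer et al. give the ratio $H_h$ for MCFL and $3H_h$ for FLSC, or $2H_h$ if all opening costs vanish [5, Theorems 1 and 3]. They show by encoding set cover that the logarithmic order is best possible under a standard complexity assumption; we do not revisit that reduction. A logarithmic ratio also follows from the work of Svitkina and Tardos [17] on submodular facility costs, which relies on submodular minimization.

Theorems 1 and 2 below give the same three ratios as [5]. For FLSC we keep their idea of deleting an item that is too expensive for its number of users. At a fixed price the deletions may come in any order and a direct count suffices. Their "friendly tour operator" problem and its exchange argument are not needed.

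### 3.2 Multilevel Facility Location

Zhang [18] gave an $O(\ln n)$-approximation for non-metric 2-UFL. Fleischer et al. state the ratio $\ln^k n$ for $k$-UFL and $k$-LCLP [5, Theorems 7 and 8], without a written analysis. Their recursion solves an auxiliary problem, serving exactly $\ell$ clients, for every $\ell$. They conjecture that a logarithmic ratio is possible.

For fixed $k$, the ratio $O(k\log n)$ can be derived from known results. One unfolds the levels into a tree of paths, as in [11, 13], and obtains a group Steiner problem on a tree of height $k+1$. This can be approximated by solving a linear program and applying the randomized rounding of Garg, Konjevod, and Ravi [6]. It can also be approximated by the recursive greedy method [1, 2, 10], our closest predecessor. That method repeatedly tries all children of a node with many target numbers of terminals, and its analysis tracks the densities of partial trees.

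Theorems 3 and 4 give the ratio $kH_n$, and Corollary 1 gives the literal bound $\ln^k n$ for $n\ge3$. As in [5], the running time is polynomial for fixed $k$. Our contribution is the proof rather than the order $k\log n$. The recursive procedure visits each child once and has no target numbers, density comparisons, linear programs, or randomness.

We take the reduction from $k$ to $k-1$ levels from [5]. An additive loss per level also occurs in recursive greedy analyses [1, 3], and discarding subtrees that do not pay for themselves is familiar from prize-collecting algorithms [7]. We are not aware of an earlier use of the invariant below for these problems. The proofs of Theorems 1–4 rely on no outside result.

## 4 Multicommodity Facility Location

### 4.1 Set Cover at a Fixed Price

This subsection applies to all four problems. For a set $T$ of demands, let $g(T)$ be the minimum cost of serving $T$, or $\infty$ if this is impossible. Then $g(\emptyset)=0$ and $g$ is monotone. Also, combining solutions costs at most the sum of their costs.

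A *$\rho$-sieve* for $g$ is an algorithm that receives a set $U$ of demands and a price $\lambda\ge0$. It returns a set $S\subseteq U$ and a solution serving $S$ such that

**(A)** the solution costs at most $\rho\lambda|S|$, and

**(B)** $g(T)>\lambda|T|$ for every nonempty $T\subseteq U\setminus S$.

The first lemma is the usual greedy argument [4].

**Lemma 1.** *A polynomial-time $\rho$-sieve gives a polynomial-time $\rho H_h$-approximation.*

*Proof.* Fix an integer $B\ge0$, and let $U$ be the set of unserved demands. While $U\ne\emptyset$, call the sieve with $\lambda=B/|U|$ and buy its solution. The run fails if the sieve returns $S=\emptyset$. In that case (B) gives $OPT\ge g(U)>B$, so every run with $B\ge OPT$ succeeds.

By (A), a round that reduces $|U|$ from $u$ to $u'$ costs at most
$$\rho B\,\frac{u-u'}{u}\le\rho B\,(H_u-H_{u'}),$$
where $H_0=0$. Hence a successful run costs at most $\rho H_hB$.

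Finally, use binary search on $B$, keeping a failing lower end and a successful upper end. Start from $-1$, counted as failing, and from $n$ times the sum of all finite costs. The search ends with a successful $B$ such that $B-1$ fails, so $B\le OPT$. □

The *top* facilities are all facilities in the one-level problems, and those of $\mathcal F_k$ in the multilevel problems. Let $g_f(T)$ be the minimum cost of serving $T$ when $f$ is the only top facility available. We say that $g$ *splits* if every $T$ with $g(T)<\infty$ has a partition into possibly empty sets $T_f$, one for each top facility, with
$$g(T)\ge\sum_f g_f(T_f).$$
This holds for MCFL and FLSC, where every cost belongs to a single facility.

**Lemma 2.** *Suppose $g$ splits and every $g_f$ has a $\rho$-sieve. Running these sieves once each, in any order, on the demands of $U$ not yet served is a $\rho$-sieve for $g$.*

*Proof.* The returned sets are disjoint, so (A) follows by addition. Let $T$ be a nonempty set of demands left at the end, with $g(T)<\infty$, and split it. Each $T_f$ was given to the sieve of $f$ and left unserved. So $g_f(T_f)>\lambda|T_f|$ whenever $T_f\neq\emptyset$, and summing gives (B). □

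It remains to build a sieve for a single top facility $f$.

### 4.2 Approximating MCFL

Let $u_c$ be the number of demands of client $c$ in $U$ whose commodity $f$ offers. Let $C$ be the set of clients with $u_c\ge1$ and $c^f\le\lambda u_c$. If
$$\sum_{c\in C}(\lambda u_c-c^f)\ge f^0, \tag{1}$$
serve these $u_c$ demands of every $c\in C$ from $f$. Otherwise serve nothing.

**Theorem 1.** MCFL *has a polynomial-time $1$-sieve, and hence an $H_h$-approximation.*

*Proof.* Condition (A) with $\rho=1$ is (1). For (B), let $T\subseteq U\setminus S$ be nonempty with $g_f(T)<\infty$, and let $C_T$ be its set of clients. Then
$$\lambda|T|-g_f(T)\le\sum_{c\in C_T}(\lambda u_c-c^f)-f^0 .$$
If (1) holds, then $C_T$ avoids $C$, so every term of the sum is negative. If (1) fails, the sum is at most the sum over $C$, which is less than $f^0$. Either way the right side is negative. Now apply Lemmas 2 and 1. □

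### 4.3 Approximating FLSC

At facility $f$, a demand $(c,s)$ needs three *items*: the opening of $f$, the link to $c$, and the installation of $s$. Thus $g_f(T)$ is the total cost of the items needed by members of $T$.

Start with $S=U$. While some item is needed by exactly $j\ge1$ demands of $S$ and costs more than $\lambda j$, remove these $j$ demands from $S$ and *assign* them to the item. Then buy the items that $S$ still needs.

**Theorem 2.** FLSC *has a polynomial-time $3H_h$-approximation. The ratio is $2H_h$ if $f^0=0$ for all $f$.*

*Proof.* Each item bought costs at most $\lambda$ times the number of demands of $S$ that need it. Each demand needs at most three items of positive cost, or two if $f^0=0$. This gives (A) with $\rho=3$ or $\rho=2$.

An item receives demands at most once, since afterwards no demand of $S$ needs it. It therefore costs more than $\lambda$ times the number of demands it receives. A nonempty $T\subseteq U\setminus S$ needs all the items to which its members were assigned, so $g_f(T)>\lambda|T|$. This is (B). Now apply Lemmas 2 and 1. □

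*Remark.* A minimum cut computation improves both ratios to $H_h$, in the spirit of [15, 17]. Let $S\subseteq U$ be a largest maximizer of $\lambda|S|-g_f(S)$. Comparison with $\emptyset$ gives (A) with $\rho=1$. Comparison with $S\cup T$ gives (B), since $\lambda|T|<g_f(S\cup T)-g_f(S)\le g_f(T)$.

To find $S$, use arcs of capacity $\lambda$ from a source to the demands, infinite arcs from demands to their items, and an arc from each item to a sink with capacity equal to its cost. The cheapest cut with demand set $S$ on the source side has capacity $\lambda|U\setminus S|+g_f(S)$. So we take the minimum cut with the largest source side.

## 5 $k$-Level Facility Location

### 5.1 Adding an Opening Cost

The next lemma is the key step. Suppose a charge $w\ge0$ must be paid before anything can be served, so that the cost of a nonempty set $T$ becomes $g'(T)=w+g(T)$. Run a sieve for $g$ and obtain $S$. If $S\ne\emptyset$ and $\lambda|S|\ge w$, pay $w$ and keep the solution. Otherwise discard it and return $\emptyset$.

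**Lemma 3.** *This turns a $\rho$-sieve for $g$ into a $(\rho+1)$-sieve for $g'$.*

*Proof.* If $S=\emptyset$ or the solution is kept, the cost is at most $(\rho+1)\lambda|S|$, and (B) is inherited because $g'\ge g$.

Otherwise we return $\emptyset$ and $\lambda|S|<w$. For every nonempty $T\subseteq U$ we have
$$\lambda|T\cap S|<w\qquad\text{and}\qquad\lambda|T\setminus S|\le g(T\setminus S)\le g(T),$$
the second by (B) for $g$ and monotonicity. Adding the two gives $\lambda|T|<g'(T)$. □

### 5.2 Approximating $k$-UFL

Let $I$ be an instance with $k\ge2$ levels, and let $f\in\mathcal F_k$. Form a $(k-1)$-level instance $I_f$ as follows. Delete level $k$, and for each $v\in\mathcal F_{k-1}$ add the cost of the link $(v,f)$ to every link entering $v$. Serving a nonempty set through $f$ is the same as serving it in $I_f$ and paying $f^0$.

The sieve for $I$ goes once through $\mathcal F_k$. For each $f$ it runs the sieve for $I_f$ on the clients of $U$ not yet served, at the same price $\lambda$. It keeps the returned set $S$ if $S\ne\emptyset$ and $\lambda|S|\ge f^0$. Otherwise those clients remain unserved.

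**Theorem 3.** *For every fixed $k\ge1$, $k$-UFL has a polynomial-time $kH_n$-approximation.*

*Proof.* We first check that $g$ splits. Take an optimal solution for $T$. Give each used facility below level $k$ one successor: the next node on a cheapest path to level $k$ within the union of the solution's paths. Route each client along its old first link and then along successors. No new link or facility is used and no path becomes more expensive, so the cost does not rise. Paths that end at different top facilities are now disjoint, so $g$ splits.

We show by induction that the procedure is a $k$-sieve. For $k=1$ we use the sieve of Theorem 1. For $k\ge2$, each $I_f$ has a $(k-1)$-sieve. Lemma 3 with $w=f^0$ gives a $k$-sieve for $g_f$, and Lemma 2 gives one for $g$.

The recursion reaches the test (1) once for each sequence $(f_k,\dots,f_1)$, hence at most $m^k$ times. Lemma 1 completes the proof. □

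### 5.3 The $k$-Level Concentrator Location Problem

Here the link $(v,f)$ is paid for once if $v$ is used. So in forming $I_f$ we add its cost to the opening cost of $v$, rather than to the links entering $v$.

**Theorem 4.** *For every fixed $k\ge1$, $k$-LCLP has a polynomial-time $kH_n$-approximation.*

*Proof.* The rerouting above uses no new link or facility, so $g$ splits in this model too. The induction is unchanged. □

### 5.4 Two Refinements

Theorems 3 and 4 already imply the ratio $O(\ln^k n)$. The bound also holds with no hidden constant whenever it is at least one.

**Corollary 1.** *For every fixed $k\ge1$ and all $n\ge3$, $k$-UFL and $k$-LCLP have polynomial-time $\ln^k n$-approximations.*

*Proof.* Up to eight clients can be served optimally by trying at most $m^{8k}$ choices of paths. This settles $n\le8$.

For $n>8$, stop the loop of Lemma 1 once $|U|\le8$ and finish optimally, at cost at most $OPT$. The binary search still gives $B\le OPT$. Since $(u-u')/u\le\ln(u/u')$, the rounds before the last cost at most $kB\ln(n/8)$ together. The last round costs at most $kB$. As $\ln8>2$, the ratio is at most
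$$k\bigl(\ln(n/8)+2\bigr)\le k\ln n\le 2^{k-1}\ln n\le\ln^k n. \qquad\square$$

The algorithms of [5] do not need integer costs. Ours do not either, if we replace the binary search by Megiddo's parametric search [12]. In each round it suffices to find a price at most $OPT/|U|$ at which the sieve returns a nonempty set.

If price $0$ works, use it. Otherwise maintain $a<b$ such that the output is empty at $a$ and nonempty at $b$, starting with $a=0$ and any $b\ge OPT$. The sieves in Theorems 1–4 depend on $\lambda$ only through tests "$\lambda\ge\beta$", where $\beta$ is determined by the input and the earlier outcomes. Simulate the sieve for an unspecified $\lambda\in[a,b)$. Whenever a test has $a<\beta<b$, run the sieve at price $\beta$ and move $a$ or $b$ to $\beta$ accordingly. The test then has the same outcome throughout $[a,b)$.

At the end, the sieve behaves on all of $[a,b)$ as it does at $a$, so it returns $\emptyset$. By (B), $\lambda|U|<OPT$ for every $\lambda\in[a,b)$. Thus $b\le OPT/|U|$, and $b$ is the required price. The same ratios therefore hold for non-negative real costs, with polynomially many arithmetic operations (for fixed $k$).

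## 6 Conclusions

One invariant, (A) together with (B), yields the approximation guarantees of [5] for all four problems. Since a level adds one to $\rho$, the same proof gives the logarithmic multilevel ratio conjectured there, for every fixed $k$.

The running time still contains the factor $m^k$. Directed Steiner tree on layered graphs is a special case of $k$-LCLP. A recent hardness result of Hajiaghayi and Yun [8, Theorem 1.3] for that problem indicates that the exponent must grow with $k$ unless $\mathsf{FPT}=\mathsf{W[1]}$. We have not tried to optimize the coefficient $k$ in the ratio.
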